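# Optimal Regret for Maximal Objectives in the Multi-armed Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ozbay and Kamble introduced a stochastic bandit problem in which $T$ pulls are spread over $K$ arms and only the largest total reward of a single arm counts. Their policy has worst-case regret $O(K^{1/3}T^{2/3}\sqrt{\log K})$, and its instance-dependent bound exceeds their asymptotic lower bound by a constant factor. They left both gaps open. We close them with one policy, which has worst-case regret $O(K^{1/3}T^{2/3})$ and attains the asymptotic lower bound exactly, for all reward distributions on $[0,1]$. At every finite horizon, the same policy is minimax optimal up to a universal constant on each class of instances defined by lower bounds, of at most $1/8$, on the gaps. For the objective that averages the $m$ largest totals, we determine the minimax rate for all $K$, $m$ and $T$. This proves the rate conjectured by Ozbay and Kamble for $m\le K/2$ and shows that a smaller rate holds when $m$ is close to $K$. We also find the exact asymptotic constant for this objective, and attain it together with the minimax rate.

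## 1. Introduction

A policy for the stochastic multi-armed bandit is usually judged by the sum of its rewards. Ozbay and Kamble (2020, 2021) observed that this is the wrong measure when rewards represent progress made by individual arms. A platform that needs one well-rated worker, for example, gains little from ratings collected by workers it will not retain. They proposed the *max objective*, the expected largest cumulative reward of an arm. In their extension, $m$ distinct arms are pulled per period and the $m$ largest cumulative rewards are averaged.

Under these objectives, pulls of an arm that is later abandoned are lost however good that arm is. A policy must therefore decide how much accuracy is worth paying for. We determine the resulting regret in the worst case and asymptotically on a fixed instance. For $m=1$ we also determine it as a function of the gaps at every horizon.

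**The max objective.** Let $\mu_1$ be the highest mean, $\Delta_i$ the gap of arm $i$, and $d_i$ the divergence in the classical asymptotic lower bound. Ozbay and Kamble proved the lower bounds $\Omega(K^{1/3}T^{2/3})$ and $(1-o(1))\mu_1\sum_{i\ge2}\log T/d_i$. Their main theorem (2020, Theorem 4) shows that their policy ADA-ETC has worst-case regret $O(K^{1/3}T^{2/3}\sqrt{\log K})$ and asymptotic regret at most $(16+o(1))\mu_1\sum_{i\ge2}\log T/\Delta_i^2$. By Pinsker's inequality, the latter is at least 32 times the lower bound. We know of no better guarantee for this objective.

We give a policy, Halve-Test-Commit (HTC), with three guarantees (Theorem 2).

1. On every instance, its regret is at most a universal constant times
$$\inf_{\epsilon>0}\Big\{T\epsilon+\sum_{i\ge2}\frac{1+\log^+(\Delta_i/\epsilon)}{\max(\Delta_i,\epsilon)^2}\Big\}.$$
A matching lower bound holds even for policies that are given lower bounds on all the gaps (Theorem 1).
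2. Its worst-case regret is $O(K^{1/3}T^{2/3})$.
3. On every instance with a unique best arm, its regret divided by $\log T$ converges to $\mu_1\sum_{i\ge2}1/d_i$.

A new policy is needed, because ADA-ETC does lose the factor $\sqrt{\log K}$ (Proposition 1).

**The case of $m>1$.** Here Ozbay and Kamble obtained the upper bound $\widetilde O((K-m)^{1/3}T^{2/3}/m)$ and, for $m\le K/2$, a lower bound smaller by a factor $m^{1/3}$. They conjectured that the upper bound is the right one. We show that for all $K$, $m$ and $T$ the minimax regret is of order
$$\frac{K-m}{m}\,\min\Big\{\frac TK,\ \Big(\frac TK\Big)^{2/3}\log^{1/3}\frac{eK}{K-m}\Big\}.$$
For $m\le K/2$ and $T\ge K$, this is the conjectured rate, with no logarithm. For $m=K-1$ and large $T$, it is smaller than that rate by a factor of order $K^{2/3}/\log^{1/3}K$. One policy attains this rate together with the exact asymptotic constant (Theorems 3–5).

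**Organization.** Section 1.1 reviews earlier work. Sections 2 and 3 treat $m=1$ and general $m$, each giving lower bounds and then a policy. Section 4 concludes, and the appendices contain the proofs.

### 1.1 Related literature

**Pure exploration in bandits.** Our halving routine is a form of median elimination (Even-Dar et al. 2006), which Zhou et al. (2014) adapted to selecting several arms with small total loss. Choosing a reference arm in this way and eliminating against it at geometrically finer scales is the design of Karnin et al. (2013). Error probabilities that grow with the scale appear in Auer and Ortner (2010), and Chen et al. (2017) allocate them according to the cost of each scale. Wang (2026) removes logarithms in linear bandits by charging each failure at the scale where it occurs, as we also do.

**Identification with sampling costs.** The work closest to our finite-time results is Harding and Kandasamy (2025), who minimize simple regret plus a cost per sample. Their bounds match up to logarithmic factors in the worst case and when the gaps are not too small. Our rule for ending exploration has the same scaling as their budget, which depends on the number of surviving arms. Our bounds match without logarithmic losses, including when gaps are arbitrarily small. Our lower bound must also allow pulls of the selected arm to be free.

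**Asymptotic and minimax optimality.** For the sum objective, the asymptotic lower bound is due to Lai and Robbins (1985) and Burnetas and Katehakis (1996). Ménard and Garivier (2017), Lattimore (2018) and Garivier et al. (2022) attain it along with the minimax rate. Such policies have nearly linear worst-case regret for the max objective (Ozbay and Kamble 2020, Theorem 3). Jin et al. (2021) and Zhang and Ying (2023) attain the exact constant for the sum objective with policies that commit. From Jin et al. we take the idea of measuring a tentative leader precisely before testing the other arms against it. Our tests are betting tests (see Waudby-Smith and Ramdas 2024), analyzed through a duality formula of Honda and Takemura (2015).

**Multiple plays.** Anantharam et al. (1987) and Komiyama et al. (2015) study the sum objective with $m$ pulls per period. We use their principle that exploration should displace only the weakest of the best $m$ arms.

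## 2. Model and the max objective

There are $K\ge2$ arms. Arm $i$ gives independent rewards from an unknown distribution $\nu_i$ on $[0,1]$ with mean $\mu_i$. The set of all instances $\nu=(\nu_1,\dots,\nu_K)$ is $\mathcal V$. In the analysis we label the arms so that $\mu_1\ge\dots\ge\mu_K$, and put $\Delta_i=\mu_1-\mu_i$. A policy knows $K$ and $T$ and may randomize. Let $N_i$ be the final number of pulls of arm $i$ and $\overline U^i$ its final total reward. The regret is
$$\mathrm{Reg}_T(\pi,\nu)=\mu_1T-\mathrm E\max_i\overline U^i .$$

Write $\mathrm D$ for the Kullback–Leibler divergence. Let $d_{\inf}(\nu_i,\mu)$ be the infimum of $\mathrm D(\nu_i,\nu')$ over distributions $\nu'$ on $[0,1]$ with mean greater than $\mu$, where $\inf\emptyset=\infty$. The letters $C$ and $c$ denote positive universal constants that may change from line to line. With $\log^+x=\log\max(x,1)$, define
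$$\phi(x,\epsilon)=\frac{1+\log^+(x/\epsilon)}{\max(x,\epsilon)^2},\qquad \Phi_T(\Delta)=\inf_{\epsilon>0}\Big\{T\epsilon+\sum_{i=2}^K\phi(\Delta_i,\epsilon)\Big\}.$$
The function $\phi$ is non-increasing in both arguments, so $\Phi_T$ is non-increasing in each gap.

### 2.1 Lower Bounds

A sequence of policies is *consistent* if its regret is $o(T^p)$ for all $p>0$ on every instance with a unique best arm. Ozbay and Kamble (2020, Theorem 1) showed that on each such instance a consistent sequence satisfies
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T(\pi_T,\nu)}{\log T}\ge\sum_{i\ge2}\frac{\mu_1}{d_{\inf}(\nu_i,\mu_1)}.\tag{1}$$

Our first result is a lower bound at finite horizons. For $\delta=(\delta_2,\dots,\delta_K)$, let $\mathcal V(\delta)$ be the set of instances whose sorted gaps satisfy $\Delta_i\ge\delta_i$ for all $i\ge2$.

**Theorem 1.** *Let $K<T$ and $0\le\delta_2\le\dots\le\delta_K\le1/8$. Every policy $\pi$, including one that depends on $\delta$, satisfies*
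$$\sup_{\nu\in\mathcal V(\delta)}\mathrm{Reg}_T(\pi,\nu)\ge\Phi_T(\delta)/3000 .$$

The proof is in Appendix B.1. Its idea is that a policy with regret at most $W$ can overlook an arm that is better by $x$ only with probability about $W/(Tx)$. This forces about $\phi(\delta_i,W/T)$ pulls of arm $i$, and those pulls must themselves be paid for out of $W$.

The next result, proved in Appendix B.2, shows that the logarithm in the guarantee for ADA-ETC cannot be removed by a better analysis.

**Proposition 1.** *For all sufficiently large $K$ and all $T\ge K\log^{3/2}K$, the worst-case regret of ADA-ETC is at least $cK^{1/3}T^{2/3}\sqrt{\log K}$.*

### 2.2 Halve-Test-Commit (HTC)

The policy uses two routines. So that Section 3 can reuse them, we state them for periods in which $m$ distinct arms are pulled. In this section $m=1$. Every step uses fresh rewards, and ties are broken by a fixed rule.

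> **HALVE$(A,m,s)$**, for $|A|>m$ and an integer $s\ge1$.
>
> Set $S_0=A$. For $q=0,1,\dots$, while $|S_q|>m$:
> 1. Cycle through $S_q$, pulling $m$ arms per period, to obtain $\lceil(3/2)^qs\rceil$ rewards from each arm. Ignore surplus rewards.
> 2. Let $S_{q+1}$ consist of the $\max\{m,\lceil|S_q|/2\rceil\}$ arms with the highest averages.
>
> Return the last set.

> **TEST$(S,A,s,\ell)$**, for $S\subset A$ with $|S|=m$, $s\ge4$ and $\ell\ge1$.
>
> Put $\gamma=s^{-1/2}$ and $M=\lceil s\ell\rceil$.
> 1. Play $S$ for $M$ periods. Let $w\in S$ have the lowest average $\hat\mu_w$, and set $\theta=\max\{\hat\mu_w-\gamma,0\}$.
> 2. For each $j\in A\setminus S$ in turn, play $S$ with $w$ replaced by $j$ for at most $M$ periods. Let $X_1,X_2,\dots$ be the rewards of $j$. Stop and *reject* $j$ at the first $t$ at which some integer $z\ge1$ with $z\gamma(1-\theta)\le1$ satisfies
> $$\prod_{u\le t}\big(1+z\gamma(\theta-X_u)\big)\ge z(z+1)e^{\ell}.$$

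> **Algorithm 1: HTC.**
>
> **Define:** $\Lambda=1+\log(T/K)$, $s_r=4^{r+1}\lceil\sqrt\Lambda\rceil$, $\gamma_r=s_r^{-1/2}$ and $A_0=[K]$.
>
> **Explore phase.** In stage $r=0,1,\dots$, put $a_r=|A_r|$ and $\ell_r=1+\log^+\dfrac{T\gamma_r}{a_rs_r}$.
> 1. Let the leader $L_r$ be the arm returned by HALVE$(A_r,1,s_r)$.
> 2. If $a_rs_r\ge T\gamma_r$, commit to $L_r$.
> 3. Otherwise run TEST$(\{L_r\},A_r,s_r,\ell_r)$, and remove the rejected arms to obtain $A_{r+1}$. If only $L_r$ remains, commit to it.
>
> **Commit phase.** Pull the chosen arm for the remaining time.

The policy halts after $T$ pulls, whichever phase it is in.

**Remark 1.** Stage $r$ costs about $a_rs_r$ pulls, up to the factor $\ell_r$. Losing the best arm in that stage costs only about $T\gamma_r$, because the leader survives and is nearly optimal. The level $\ell_r$ balances these two costs, and Step 2 ends exploration when the first exceeds the second.

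**Remark 2.** The initial scale $s_0$ grows with $T$, but slowly. On a fixed instance, stage 0 then finds the best arm with probability tending to one, using $o(\log T)$ pulls. The many pulls used to measure that arm count toward the objective. Every other arm is thus tested against an almost exact value of $\mu_1$, which yields the constant in (1).

**Theorem 2 (HTC performance).** *Let $K<T$.*

1. *For every $\nu\in\mathcal V$, $\ \mathrm{Reg}_T(\mathrm{HTC},\nu)\le C\,\Phi_T(\Delta)$.*
2. *In the worst case, $\ \sup_{\nu\in\mathcal V}\mathrm{Reg}_T(\mathrm{HTC},\nu)\le CK^{1/3}T^{2/3}$.*
3. *For every $\nu\in\mathcal V$ with a unique best arm,*
$$\lim_{T\to\infty}\frac{\mathrm{Reg}_T(\mathrm{HTC},\nu)}{\log T}=\sum_{i\ge2}\frac{\mu_1}{d_{\inf}(\nu_i,\mu_1)} .$$

The proof is in Appendix C.2. Since $\Phi_T$ is monotone, part 1 shows that HTC is within a universal constant of the minimax regret on all the classes in Theorem 1 at once.

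The finite-time gain can be much larger than $\sqrt{\log K}$. Suppose $\Delta_2=(K/T)^{1/3}\le1/8$ and all the other gaps equal $1/8$. The bound for ADA-ETC is then at least $K^{1/3}T^{2/3}$. Taking $\epsilon=\Delta_2/K$ in part 1 gives $O((T/K)^{2/3}\log K+K\log T)$.

The two finite-time bounds are not ordered on every instance. The earlier one can be smaller when $\mu_1$ is small or the best two arms are almost tied. By Theorem 1, however, on gaps up to $1/8$ no bound that is a non-increasing function of the gaps can beat part 1 by more than a constant.

## 3. The Case of $m>1$

Let $1\le m<K$. There are now $n=T/m$ periods, where $n$ is a positive integer, and $m$ distinct arms are pulled in each. With $\Gamma^m$ denoting the average of the $m$ largest coordinates,
$$\mathrm{Reg}_T(\pi,\nu)=\frac nm\sum_{i\le m}\mu_i-\mathrm E\,\Gamma^m(\overline U^1,\dots,\overline U^K),\qquad \mathrm{Reg}^*_T=\inf_\pi\sup_{\nu\in\mathcal V}\mathrm{Reg}_T(\pi,\nu).$$
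Consistency now refers to all instances with $\mu_m>\mu_{m+1}$. We write
$$k=K-m,\qquad H=\log\frac{eK}{k},\qquad \tau_m=\min\Big\{\frac TK,\ H^{1/3}\Big(\frac TK\Big)^{2/3}\Big\},$$
$$\kappa_m(\nu)=\frac{\mu_m}{m}\sum_{j>m}\frac1{d_{\inf}(\nu_j,\mu_m)} .$$

### 3.1 Lower Bounds

**Theorem 3.** *For all $K$, $m$ and $T$ as above, $\ \mathrm{Reg}_T^*\ge\dfrac{k\,\tau_m}{96\,m}$.*

The proof, in Appendix B.3, draws the entire optimal set at random but compares instances that differ in only two arms. Changing $m$ arms at once, as in the earlier proof, is what loses the factor $m^{1/3}$. The factor $H^{1/3}$ arises because, when $k$ is small, a few bad arms must be located among many good ones.

**Theorem 4.** *Suppose $\mu_{m-1}>\mu_m>\mu_{m+1}$, where $\mu_0=\infty$. Every consistent sequence of policies satisfies*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T(\pi_T,\nu)}{\log T}\ge\kappa_m(\nu).$$

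The proof is in Appendix B.4. For $m=1$ this is (1).

### 3.2 Halve-Test-Commit for General $m$ ($m$-HTC)

The policy tries to certify an optimal set before a short deadline. If it fails, it hands control to a *reserve policy*. The default reserve $\pi^\circ$ runs HALVE$([K],m,\lceil\tau_m\rceil)$ and commits to the output.

> **Algorithm 2: $m$-HTC with reserve $\pi$.**
>
> **Define:** $\ell=1+\log T$, $s_r=4^{r+1}\lceil\sqrt\ell\rceil$ and $n_0=\lceil\sqrt n\rceil$.
>
> **Explore phase.** In stage $r=0,1,\dots$:
> 1. Let $S$ be the output of HALVE$([K],m,s_r)$.
> 2. Run TEST$(S,[K],s_r,\ell)$. If every arm outside $S$ is rejected, commit to $S$.
>
> **Commit phase.** Play the chosen set in all remaining periods.
>
> **Deadline.** If no commitment has been made by the end of period $n_0$, discard all observations and run $\pi$ from its beginning for the remaining periods.

**Theorem 5 ($m$-HTC performance).**

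1. *For every reserve $\pi$ and every $\nu\in\mathcal V$,*
$$\mathrm{Reg}_T(m\text{-HTC},\nu)\le\mathrm{Reg}_T(\pi,\nu)+\frac{12k}{m}\min\Big\{\frac TK,\sqrt{\frac TK}\Big\}.$$
2. *With the default reserve, $\ \sup_{\nu\in\mathcal V}\mathrm{Reg}_T(m\text{-HTC},\nu)\le Ck\tau_m/m$.*
3. *Let $\mu_m>\mu_{m+1}$. If the reserve has regret $O(T^{2/3})$ on $\nu$, as the default does, then*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T(m\text{-HTC},\nu)}{\log T}\le\kappa_m(\nu).$$

The proof is in Appendix C.3. Theorems 3 and 5 give $\mathrm{Reg}^*_T=\Theta(k\tau_m/m)$. They also show that asymptotic optimality costs nothing in the leading minimax constant.

**Corollary 1.** *For every $m\ge1$ and $K>m$, some sequence of policies satisfies the conclusion of part 3 and has worst-case regret at most $(1+C(K/T)^{1/6})\,\mathrm{Reg}^*_T$ for all $T\ge K$.*

*Proof.* Take a reserve with worst-case regret at most $(1+1/T)\mathrm{Reg}_T^*$. This is $O(T^{2/3})$ by part 2, so part 3 applies. Since $\tau_m\ge(T/K)^{2/3}$, Theorem 3 bounds the additional term in part 1 by $C(K/T)^{1/6}\mathrm{Reg}^*_T$. ∎

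## 4. Discussion and Conclusion

For the maximal objectives, exact asymptotic optimality and worst-case optimality are compatible for every $m$. For $m=1$, they are also compatible with adapting to the gaps at every horizon.

Three questions remain. Corollary 1 does not identify the leading minimax constant, and its reserve policy is not explicit. We have no analogue of $\Phi_T$ for $m>1$. Finally, we have not optimized the universal constants or run experiments, so the results do not show that HTC outperforms ADA-ETC at short horizons.

## References

Anantharam, V., Varaiya, P., and Walrand, J. (1987). Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. *IEEE Transactions on Automatic Control* 32.

Auer, P. and Ortner, R. (2010). UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica* 61.

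Burnetas, A. and Katehakis, M. (1996). Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics* 17.

Chen, L., Li, J., and Qiao, M. (2017). Towards instance optimal bounds for best arm identification. *COLT*.

Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.

Garivier, A., Hadiji, H., Ménard, P., and Stoltz, G. (2022). KL-UCB-Switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *JMLR* 23.

Harding, M. O. and Kandasamy, K. (2025). Balancing performance and costs in best arm identification. *NeurIPS*. arXiv:2505.20583.

Honda, J. and Takemura, A. (2015). Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR* 16.

Jin, T., Xu, P., Xiao, X., and Gu, Q. (2021). Double explore-then-commit: Asymptotic optimality and beyond. *COLT*.

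Karnin, Z., Koren, T., and Somekh, O. (2013). Almost optimal exploration in multi-armed bandits. *ICML*.

Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.

Komiyama, J., Honda, J., and Nakagawa, H. (2015). Optimal regret analysis of Thompson sampling in stochastic multi-armed bandit problem with multiple plays. *ICML*.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6.

Lattimore, T. (2018). Refining the confidence level for optimistic bandit strategies. *JMLR* 19.

Ménard, P. and Garivier, A. (2017). A minimax and asymptotically optimal algorithm for stochastic bandits. *ALT*.

Ozbay, E. and Kamble, V. (2020). Maximal objectives in the multi-armed bandit with applications. arXiv:2006.06853.

Ozbay, E. and Kamble, V. (2021). Training a single bandit arm. *AISTATS*.

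Wang, K. (2026). Arm elimination is optimal for linear bandits. arXiv:2612.23457.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B* 86.

Zhang, Q. and Ying, L. (2023). Fast and regret optimal best arm identification: Fundamental limits and low-complexity algorithms. arXiv:2309.00591.

Zhou, Y., Chen, X., and Li, J. (2014). Optimal PAC multiple arm identification with applications to crowdsourcing. *ICML*.

## Appendix A. Decomposing the regret

Let $\mathrm{Sum}=n\sum_{i\le m}\mu_i-\sum_i\mu_i\mathrm EN_i$ be the regret for the sum objective. Let $\mathrm{Waste}$ be the expected sum of the $k$ smallest totals $\overline U^i$. Wald's identity gives $\mathrm E\overline U^i=\mu_i\mathrm EN_i$, so
$$m\,\mathrm{Reg}_T=\mathrm{Sum}+\mathrm{Waste}.\tag{2}$$
Both terms are non-negative, and neither increases if the policy is stopped after fewer periods. For any random set $S$ of $m$ arms, $\mathrm{Waste}\le\mathrm E\sum_{i\notin S}\overline U^i$.

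Put $v=\min(m,k)$, so that $v\le2mk/K$. A single period adds at most $v$ to Sum and at most $v$ to $\sum_{i\notin S}\overline U^i$.

Since $\sum_iN_i=mn$, for every real $y$,
$$\mathrm{Sum}=\sum_{i\le m}(\mu_i-y)\,\mathrm E(n-N_i)+\sum_{j>m}(y-\mu_j)\,\mathrm EN_j.\tag{3}$$

## Appendix B. Proofs of Lower Bounds

Let $\mathrm{kl}(p,q)$ be the divergence between Bernoulli distributions. We use $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ and
$$\mathrm{kl}(p,q)\ge p\log(1/q)-\log2.\tag{4}$$
Let $\xi_\mu$ be the distribution on $\{1/2,1\}$ with mean $\mu$. Under $\xi_\mu$, every pull yields at least $1/2$. For $\mu,\mu'\in[5/8,7/8]$, the upper bound on kl gives
$$\mathrm D(\xi_\mu,\xi_{\mu'})\le22(\mu-\mu')^2.\tag{5}$$

We also use Lemma 1 of Kaufmann et al. (2016). Suppose $\nu$ and $\nu'$ differ only in arm $i$, with $\nu_i$ and $\nu_i'$ mutually absolutely continuous. If the event $E$ is determined by a bounded stopping time $\sigma$, then
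$$\mathrm E_\nu[\text{pulls of }i\text{ by time }\sigma]\;\mathrm D(\nu_i,\nu_i')\ge\mathrm{kl}\big(\mathrm P_\nu(E),\mathrm P_{\nu'}(E)\big).\tag{6}$$

### B.1 Proof of Theorem 1

Let $W$ be the supremum in the theorem. Some arm is pulled first with probability at most $1/2$. The instance in which this arm always pays 1 and the others pay 0 lies in $\mathcal V(\delta)$, so $W\ge1/2$. Put
$$\epsilon=100W/T,\qquad b=\lceil8W\rceil\le10W.$$
If $\epsilon>1/8$, then $\Phi_T(\delta)\le T+K<1600W$ and we are done. So assume $\epsilon\le1/8$, which gives $b\le T/2$.

Set $\delta_1=0$ and $\nu_i=\xi_{3/4-\delta_i}$. Each pull of an arm other than the one with the largest total wastes at least $1/2$. By (2),
$$\sum_i\mathrm E_\nu\min(N_i,b)\le b+2W\le\min\{5b/4,\ 12W\}.\tag{7}$$
Hence $\sum_i\mathrm P_\nu(N_i\ge b)\le5/4$. All arms but at most one therefore have $\mathrm P_\nu(N_i<b)\ge3/8$.

Fix such an arm $i$ and put $D_i=\max(\delta_i,\epsilon)$. Obtain $\nu'$ by changing $\nu_i$ to $\xi_{3/4+D_i}$. The $l$-th sorted gap of $\nu'$ is $D_i+\delta_{l-1}$ for $2\le l\le i$, and $D_i+\delta_l$ for $l>i$. Both are at least $\delta_l$, so $\nu'\in\mathcal V(\delta)$.

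Under $\nu'$, the event $N_i<b$ entails at least $T/2$ pulls with gap at least $D_i$. Thus
$$\mathrm P_{\nu'}(N_i<b)\le\frac{2W}{TD_i}=\frac{\epsilon}{50D_i}.$$
Apply (6) at the time of the $b$-th pull of $i$, or at time $T$ if there is none. The mean of $i$ changes by at most $2D_i$, so (4) and (5) give
$$88D_i^2\,\mathrm E_\nu\min(N_i,b)\ge\frac38\log\frac{50D_i}{\epsilon}-\log2\ge\frac38\Big(1+\log\frac{D_i}\epsilon\Big).$$
So $\phi(\delta_i,\epsilon)\le235\,\mathrm E_\nu\min(N_i,b)$ for at least $K-1$ arms. The largest of the $K$ numbers $\phi(\delta_i,\epsilon)$ is the one with $i=1$. Hence (7) yields $\sum_{i\ge2}\phi(\delta_i,\epsilon)\le2820W$. Adding $T\epsilon=100W$ completes the proof. ∎

### B.2 Proof of Proposition 1

ADA-ETC sets $\tau=\lceil(T/K)^{2/3}\rceil$ and gives an arm an index $\mathrm{UCB}_t$ after $t$ pulls. From $\tau$ pulls onward, the index is the average of the arm's first $\tau$ rewards. After one pull of each arm, the policy explores an arm of highest index. It commits only to an arm that has at least $\tau$ pulls and the strictly highest index. In proving their Theorem 4, Ozbay and Kamble show that an arm with mean $\mu$ satisfies
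$$\mathrm P\Big(\min_{t\le\tau}\mathrm{UCB}_t<\mu-x\Big)\le\frac{40K}{Tx^3}\qquad(x>0).$$

Put $\Delta=\frac18\sqrt{\log K/\tau}\le1/8$. Let arm 1 always pay $1/2+\Delta$, and let the other arms be Bernoulli$(1/2)$. Call an arm *lucky* if $\min_{t\le\tau}\mathrm{UCB}_t>1/2+\Delta$.

By the last display with $x=\Delta/2$, a Bernoulli$(1/2+2\Delta)$ arm is lucky with probability $1-O(\log^{-3/2}K)\ge1/2$. Let $p$ be the corresponding probability for a Bernoulli$(1/2)$ arm. Data processing and (4) give
$$\tfrac12\log(1/p)-\log2\le16\tau\Delta^2=\tfrac14\log K,$$
so $p\ge1/(4\sqrt K)$.

For large $K$, some arm $i\ge2$ is therefore lucky with probability at least $1/2$. On that event arm 1 receives at most $\tau$ pulls. By (2), the regret is at least $\Delta(T-\tau)/2\ge cK^{1/3}T^{2/3}\sqrt{\log K}$. ∎

### B.3 Proof of Theorem 3

Put $x=\tau_m/12$, $b=\lceil x\rceil$ and $\Delta=xK/T\le1/12$. Since $x\le n/12$, we have $b-1\le n/2$ and $2b-1\le n$.

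Draw a uniformly random set $G$ of $m$ *good* arms, with distribution $\xi_{3/4+\Delta}$. The other arms are *bad*, with distribution $\xi_{3/4}$. Draw a good arm $i$ and a bad arm $j$ uniformly. Let $\mathrm P$ be the joint law of $(G,i,j)$ and the run of a given policy, and put
$$\alpha=\mathrm P(N_i<b),\qquad\beta=\mathrm P(N_j\ge b).$$
We first show that $\alpha+\beta\ge1/4$.

Let $\mathrm P'$ be the law obtained by exchanging the reward distributions of $i$ and $j$. By symmetry, under $\mathrm P'$ the good set is again uniform, $j$ is a uniform good arm, and $i$ is a uniform bad arm. Suppose an event $E$ depends on the rewards of $i$ and $j$ only through the first $2b-2\le2x$ of each. Data processing and (5) give
$$\mathrm{kl}\big(\mathrm P(E),\mathrm P'(E)\big)\le88x\Delta^2=88x^3(K/T)^2\le H/16.\tag{8}$$

**Case $H\le8$.** Let $E$ be the event that $i$ receives its $b$-th pull in a period by the end of which $j$ has fewer than $b$ pulls. This event depends on at most $b-1$ rewards of each of the two arms. We have $\mathrm P(E)\ge1-\alpha-\beta$ and $\mathrm P'(E)\le\mathrm P'(N_i\ge b)=\beta$. Pinsker's inequality and (8) give $1-\alpha-2\beta\le1/2$, so $\alpha+\beta\ge1/4$.

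**Case $H>8$.** Here $m\ge K/2$. Let $E$ be the event that $j$ has fewer than $b$ pulls in the first $2b-1$ periods. This event depends only on rewards from the first $2b-2$ periods, and $\mathrm P(E)\ge1-\beta$.

An arm with this property is idle in at least $b$ of those periods, and exactly $k$ arms are idle in each period. So at most $2k$ arms have the property, and $\mathrm P'(E)\le2k/m\le4e^{1-H}$. By (4) and (8),
$$(1-\beta)(H-2.4)\le H/16+\log2,$$
which forces $\beta\ge1/2$.

**The regret.** Average over $G$. A good arm with fewer than $b$ pulls is idle in at least $n/2$ periods. So (3) with $y=3/4$ gives
$$\mathrm{Sum}\ge\Delta\,\frac n2\,m\alpha=\frac{xK\alpha}{2}.$$
The expected number of arms with at least $b$ pulls is $m(1-\alpha)+k\beta$. Each has total reward at least $x/2$, and at most $m$ of them are among the top $m$. Therefore $\mathrm{Waste}\ge\frac x2(k\beta-m\alpha)$. By (2), the average of $m\,\mathrm{Reg}_T$ is at least
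$$\frac{xk}{2}(\alpha+\beta)\ge\frac{k\tau_m}{96}.\qquad∎$$

### B.4 Proof of Theorem 4

If $\mu_m=1$, then $\kappa_m(\nu)=0$ and there is nothing to prove. Otherwise $d_j=d_{\inf}(\nu_j,\mu_m)$ lies in $(0,\infty)$ for every $j>m$.

We begin with the change of measure of Lai and Robbins (1985). Fix $j>m$ and $\eta\in(0,1/2)$. Obtain $\nu'$ by replacing $\nu_j$ with a distribution $\nu_j'$ that has mean above $\mu_m$ and $D=\mathrm D(\nu_j,\nu'_j)<\infty$. Since $\mu_{m-1}>\mu_m$, the unique optimal set of $\nu'$ is $\{1,\dots,m-1,j\}$.

Put $b=\lceil(1-2\eta)\log T/D\rceil$. Consistency, (2) and (3) give $\mathrm P_{\nu'}(N_j<b)=o(T^{p-1})$ for every $p>0$. Let $R_t$ be the log-likelihood ratio of $\nu_j$ to $\nu'_j$ on the first $t$ rewards of $j$. Then
$$\mathrm P_\nu(N_j<b)\le\mathrm P_\nu\Big(\max_{t\le b}R_t>(1-\eta)\log T\Big)+T^{1-\eta}\,\mathrm P_{\nu'}(N_j<b).$$
The first term tends to zero by the strong law of large numbers, and the second by taking $p<\eta$. Letting $\eta$ approach $0$ and $D$ approach $d_j$, we get $\mathrm P_\nu(N_j\ge\rho\log T/d_j)\to1$ for every $\rho\in(0,1)$. By (3) with $y=\mu_m$,
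$$\liminf_{T\to\infty}\frac{\mathrm{Sum}}{\log T}\ge\sum_{j>m}\frac{\mu_m-\mu_j}{d_j}.$$

Consistency and (3) also give $\mathrm P_\nu(N_i\ge n/2)\to1$ for each $i\le m$. By the law of large numbers, with probability tending to one,
$$\overline U^i\ge\mu_mn/4\quad(i\le m),\qquad\overline U^j\ge\rho^2\mu_j\log T/d_j\quad(j>m).$$
For large $T$, the $k$ smallest of these lower bounds are those with $j>m$. Hence $\liminf\mathrm{Waste}/\log T\ge\sum_{j>m}\mu_j/d_j$. Adding the two bounds in (2) proves the theorem. ∎

## Appendix C. Proofs of Upper Bounds

### C.1 The two routines

Write $\|Y\|_4=(\mathrm E|Y|^4)^{1/4}$. If $e$ is the error of an average of $t$ independent rewards, Hoeffding's inequality gives $\mathrm P(|e|>y)\le2\exp(-2ty^2)$. Integrating gives $\|e\|_4\le t^{-1/2}$.

**Lemma 1.** *HALVE$(A,m,s)$ takes at most $32|A|s/m$ periods. Let $h$ be the sum of the $m$ largest means in $A$ minus the sum of the means in the output. Then $\|h\|_4\le17m/\sqrt s$. If $A=[K]$ and $m>K/2$, then also $\mathrm Eh\le4k\sqrt{H/s}$.*

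*Proof.* If round $q$ takes place, then $|S_q|=\lceil|A|2^{-q}\rceil\le2|A|2^{-q}$. The round needs $t\le2(3/2)^qs$ rewards per arm and lasts $\lceil|S_q|t/m\rceil\le2|S_q|t/m$ periods. Summing over $q$ proves the first claim.

Condition on $S_q$, and let $e_i$ be the errors in round $q$. Let $O$ consist of $m$ best arms of $S_q$. Put $b=|S_{q+1}|$ and $u=|O\setminus S_{q+1}|$. The set $S_{q+1}\setminus O$ has $b-m+u$ arms. Let $J$ consist of the $u$ of them with the smallest $|e_j|$.

Every arm of $J$ has an average at least as high as that of every discarded arm. Also $u/(b-m+u)\le m/b$ when $u\ge1$. Comparing $O$ with $(O\cap S_{q+1})\cup J$, the sum of the $m$ largest means falls by at most
$$\sum_{i\in O\setminus S_{q+1}}|e_i|+\sum_{j\in J}|e_j|\ \le\ \sum_{i\in O}|e_i|+\frac mb\sum_{j\in S_q}|e_j|.\tag{9}$$
Since $|S_q|\le2b$, this has norm at most $3m/\sqrt t$. Summing over the rounds gives
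$$\|h\|_4\le\frac{3m}{\sqrt s}\sum_{q\ge0}(2/3)^{q/2}\le\frac{17m}{\sqrt s}.$$

If $A=[K]$ and $m>K/2$, there is a single round, and the left side of (9) has at most $2k$ terms. With $y=\sqrt{H/s}$,
$$\mathrm Eh\le2ky+\sum_i\mathrm E(|e_i|-y)^+\le2ky+\frac{2K\exp(-2H)}{\sqrt s}\le4k\sqrt{H/s}.\qquad∎$$

To analyze TEST, draw in advance the $M$ rewards that each arm $j$ could give in Step 2, and let $\bar X_j$ be their average. Let $\sigma_j\le M$ be the number actually used.

We need the duality formula of Honda and Takemura (2015), also proved in Garivier et al. (2022). For $X\sim\nu_j$ and $\mu_j<\mu<1$,
$$d_{\inf}(\nu_j,\mu)=\max_{0\le\lambda\le1/(1-\mu)}\mathrm E\log\big(1+\lambda(\mu-X)\big).\tag{10}$$

**Lemma 2.** *In TEST$(S,A,s,\ell)$, the following hold for each $j\in A\setminus S$.*

*(a) If $\mu_j\ge\min_{i\in S}\mu_i$, then $j$ is rejected with probability at most $2e^{-\ell}$.*

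*(b) If $j$ is not rejected, then $\bar X_j>\theta-3\gamma$.*

*(c) If $g=\theta-\mu_j\ge4\gamma$, then $\mathrm E[\sigma_j\mid\text{Step 1}]\le8(\ell+\log s+1)/g^2$.*

*(d) Fix $\mu\in(\mu_j,1]$ and $0<d<d_{\inf}(\nu_j,\mu)$. There are $\theta_0<\mu$ and $B<\infty$, depending only on $(\nu_j,\mu,d)$, such that $\theta\ge\theta_0$ and $s\ge B$ imply $\mathrm E[\sigma_j\mid\text{Step 1}]\le(\ell+\log s+B)/d$.*

*Proof.* (a) If $\theta>\min_{i\in S}\mu_i$, then the arm of lowest mean in $S$ was overestimated by more than $\gamma$. This has probability at most $\exp(-2M\gamma^2)\le e^{-\ell}$. Otherwise $\theta\le\mu_j$, and each product in Step 2 is a non-negative supermartingale starting at 1. By Ville's inequality, the probability of rejection is then at most $\sum_{z\ge1}e^{-\ell}/(z(z+1))=e^{-\ell}$.

(b) We use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Suppose $\bar X_j\le\theta-3\gamma$. The logarithm of the product with $z=1$ and $t=M$ is then at least
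$$3M\gamma^2-M\gamma^2\ge2\ell\ge\ell+\log2.$$
So $j$ is rejected.

(c) Take $z=\lfloor g/(2\gamma)\rfloor$. Then $\lambda=z\gamma\in[g/4,g/2]$ and $z(z+1)\le s$. The logarithm of the product is a random walk with increments of absolute value at most 1 and drift at least $\lambda g-\lambda^2\ge g^2/8$. Before time $\sigma_j$ it is below $\ell+\log s$, so at time $\sigma_j$ it is at most $\ell+\log s+1$. Wald's identity gives the claim.

(d) We first find $\theta_0<\mu$ and $\lambda_0>0$ with
$$\lambda_0(1-\theta_0)<1,\qquad\mathrm E\log\big(1+\lambda_0(\theta_0-X)\big)>d.$$
If $\mu<1$, let $\lambda_0$ be the maximizer in (10) multiplied by a number slightly below 1. By concavity, both inequalities hold with $\mu$ in place of $\theta_0$. By bounded convergence, they persist for $\theta_0$ slightly below $\mu$.

If $\mu=1$, take $\lambda_0=1/(2(1-\theta_0))$. The expectation becomes $\mathrm E\log\big(\frac12+\frac{1-X}{2(1-\theta_0)}\big)$. It tends to infinity as $\theta_0\uparrow1$, because $\mathrm P(X<1)>0$.

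Now take $z=\lfloor\lambda_0/\gamma\rfloor$. For large $s$ and all $\theta\ge\theta_0$, this $z$ is admissible and the walk has drift at least $d$. Its increments are bounded and at most $\log(1+\lambda_0)$, and $z(z+1)\le2\lambda_0^2s$. Apply Wald's identity as in (c). ∎

### C.2 Proof of Theorem 2

Let the Explore phase run to completion, even if that takes more than $T$ pulls. Step 2 ensures that it ends. Let $I$ be the arm chosen, and let $Q$ be the number of exploration pulls of other arms. Then $\mathrm{Sum}\le\mathrm E[Q+T\Delta_I]$ and $\mathrm{Waste}\le\mathrm EQ$, so
$$\mathrm{Reg}_T\le2\,\mathrm EQ+T\,\mathrm E\Delta_I.\tag{11}$$

We use the following notation.

- $G_r$ is the event that stage $r$ takes place and $1\in A_r$.
- $B_r$ is the event that $G_r$ occurs and stage $r$ either ends in Step 2 or rejects arm 1.
- $c_r=a_rs_r\ell_r$ and $h_r=\max_{i\in A_r}\mu_i-\mu_{L_r}$. Both are zero if stage $r$ does not take place.
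- $M_0=\lceil s_0\ell_0\rceil$, and $V$ is the number of pulls of arms other than 1 during the TEST of stage 0.

By Lemma 1, stage $r$ uses at most $34c_r$ pulls. Given the history before stage $r$, the same lemma gives $\|h_r\|_4\le17\gamma_r$. In every stage that takes place,
$$T\gamma_re^{-\ell_r}\le a_rs_r,\qquad\text{and}\qquad c_r\le8T\gamma_r\ \text{ if }r\ge1.\tag{12}$$
The first inequality follows from the definition of $\ell_r$. For the second, if $a_rs_r<T\gamma_r$, use $x(1+\log(y/x))\le y$. Otherwise $\ell_r=1$ and $c_r\le4a_{r-1}s_{r-1}<4T\gamma_{r-1}=8T\gamma_r$.

**Regret from losing the best arm or stopping early.** If no $B_r$ occurs, then $I=1$. The leader is never rejected in its own stage, so on $B_r$ we have $\Delta_I\le\sum_{q\ge r}h_q$.

On $G_r$, given the history through Step 1 of stage $r$, the probability of $B_r$ is at most $3e^{-\ell_r}$. If TEST is run, this follows from Lemma 2(a). If not, it is trivial, since $\ell_r=1$. Combining this with the bound on $h_q$ and with (12) gives
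$$\mathrm E\Big[\mathbf 1_{B_r}\Big(T\sum_{q\ge r}h_q+\sum_{q>r}c_q\Big)\Big]\le C\,\mathrm E\big[T\gamma_re^{-\ell_r}\mathbf 1_{G_r}\big]\le C\,\mathrm E[a_rs_r\mathbf 1_{G_r}].$$
Next,
$$Q\le32Ks_0+V+M_0\mathbf 1_{\{I\ne1\}}+34\sum_{r\ge1}c_r\mathbf 1_{G_r}+34\sum_{r\ge0}\mathbf 1_{B_r}\sum_{q>r}c_q .$$
The event $I\ne1$ is contained in $B_0\cup G_1$. We have $M_0\mathrm P(B_0)\le6s_0\ell_0e^{-\ell_0}\le3s_0$. On $G_1$, we have $\ell_0\le\ell_1+\log8\le4\ell_1$, so $M_0\le2s_1\ell_1\le c_1$. Substituting in (11),
$$\mathrm{Reg}_T\le C\Big(Ks_0+\mathrm EV+\sum_{r\ge1}\mathrm E[c_r\mathbf 1_{G_r}]\Big).\tag{13}$$

**Survival of an arm.** Condition on a history before stage $r$ for which $G_r$ holds and TEST will be run. Let $Z_r$ be $h_r$ plus the absolute error of the leader's average in Step 1 of TEST. Then
$$\|Z_r\|_4\le18\gamma_r,\qquad\Delta_{L_r}\le Z_r,\qquad\theta\ge\mu_1-Z_r-\gamma_r.\tag{14}$$
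By (14) and Lemma 2(b), an arm $i\in A_r$ can remain in $A_{r+1}$ only if
$$\Delta_i\le Z_r+4\gamma_r+|\bar X_i-\mu_i|.$$
The right side has norm at most $23\gamma_r$. Since $G_{r+1}\subset G_r$, Markov's inequality gives, for all $r\ge1$,
$$\mathrm P(G_r,\ i\in A_r)\le C\min\{1,(\gamma_r/\Delta_i)^4\}.\tag{15}$$

**Regret from the later stages.** Fix $\epsilon>0$. By (12), the stages $r\ge1$ with $\gamma_r\le\epsilon$ contribute at most $16T\epsilon$ to the sum in (13).

For $\gamma_r>\epsilon$, we use the inequality $x\log^+(y/x)\le x\log^+(y/w)+w$, valid for all positive $x,y,w$. With $x=a_rs_r$, $y=T\gamma_r$ and $w=T\epsilon^2/\gamma_r$, it gives
$$c_r\le a_rs_r\Big(1+2\log\frac{\gamma_r}\epsilon\Big)+\frac{T\epsilon^2}{\gamma_r}.$$
The last terms sum to at most $2T\epsilon$.

On $G_r$ at least two arms are active, so $a_r\le2\sum_{i\ge2}\mathbf 1_{\{i\in A_r\}}$. Fix $i\ge2$, and put $D_i=\max(\Delta_i,\epsilon)$ and $y_r=\gamma_r/D_i$. By (15), arm $i$ contributes to the expectation of the first terms at most
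$$\frac C{D_i^2}\sum_r\min(y_r^{-2},y_r^2)\Big(1+2\log\frac{D_i}\epsilon+2\log^+y_r\Big)\le C\phi(\Delta_i,\epsilon),$$
because the $y_r$ form a geometric sequence with ratio $1/2$.

**Regret from stage 0.** Arm $i\ge2$ contributes at most $M_0\le2s_0\Lambda$ to $V$. Suppose $\Delta_i\ge16\gamma_0$. On the event $Z_0\le\Delta_i/4$, arm $i$ is not the leader and $\theta-\mu_i\ge\Delta_i/2$. Lemma 2(c) then bounds its expected contribution by $C\Lambda/\Delta_i^2$. The opposite event has probability at most $C/(s_0\Delta_i^2)$ by (14), so it also contributes at most $C\Lambda/\Delta_i^2$. Using $s_0\le C\Lambda$, we obtain
$$Ks_0+\mathrm EV\le C\Lambda\sum_{i\ge2}\min(s_0,\Delta_i^{-2}).\tag{16}$$

Put $\rho=\sqrt{K/T}$, so that $\Lambda s_0\le C\Lambda^{3/2}\le C/\rho$. If $\epsilon\ge\rho$, the right side of (16) is at most $CK/\rho\le CT\epsilon$. If $\epsilon<\rho$, then
$$\phi(\Delta_i,\epsilon)\ge\phi(\Delta_i,\rho)\ge\begin{cases}\Lambda/(4\Delta_i^2)&\text{if }\Delta_i\ge\sqrt\rho,\\ 1/\rho&\text{if }\Delta_i<\sqrt\rho,\end{cases}$$
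and the right side of (16) is at most $C\sum_{i\ge2}\phi(\Delta_i,\epsilon)$.

Every term of (13) is now bounded by $C\big(T\epsilon+\sum_{i\ge2}\phi(\Delta_i,\epsilon)\big)$. This proves part 1. Part 2 follows by taking $\epsilon=(K/T)^{1/3}$, since $\phi(\cdot,\epsilon)\le\epsilon^{-2}$.

**The exact asymptotic constant.** Fix $\nu$ with $\Delta_2>0$. From here on, the constants in $O(\cdot)$ may depend on $\nu$. Counting only the reward of arm 1 gives $\mathrm{Reg}_T\le\mu_1\mathrm E(T-N_1)$. Moreover,
$$T-N_1\le32Ks_0+V+34\sum_{r\ge1}c_r\mathbf 1_{G_r}+T\sum_{r\ge0}\mathbf 1_{B_r}.$$
By (15), $\mathrm P(G_r)=O(s_r^{-2})$ for $r\ge1$. Also $c_r=O(s_r\log T)$, and (12) gives $T\,\mathrm P(B_r)\le3Ks_r^{3/2}\mathrm P(G_r)$. Since $s_0$ is of order $\sqrt{\log T}$,
$$\mathrm E(T-N_1)\le\mathrm EV+O\Big(s_0^{3/2}+\frac{\log T}{s_0}\Big)=\mathrm EV+o(\log T).$$

For large $T$, stage 0 runs TEST. Choose $0<d_i'<d_{\inf}(\nu_i,\mu_1)$ for each $i\ge2$. Let $\theta_0<\mu_1$ be the largest of the corresponding thresholds in Lemma 2(d). By (14), we have $L_0=1$ and $\theta\ge\theta_0$ outside an event of probability $O(s_0^{-2})$. That event contributes $O(M_0s_0^{-2})=o(\log T)$ to $\mathrm EV$. Lemma 2(d) therefore gives
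$$\mathrm EV\le\sum_{i\ge2}\frac{\log T}{d_i'}+o(\log T).$$
Letting $d_i'\uparrow d_{\inf}(\nu_i,\mu_1)$ proves the upper bound in part 3. In particular HTC is consistent, so (1) gives the matching lower bound. ∎

### C.3 Proof of Theorem 5

Let $F$ be the event that the deadline passes without a commitment. A suboptimal set $S$ omits some arm $j$ with $\mu_j>\min_{i\in S}\mu_i$. By Lemma 2(a), each stage that begins therefore commits to a suboptimal set with conditional probability at most $2e^{-\ell}\le1/T$.

**Comparison with the reserve.** We apply (2). Outside $F$, we bound Waste using the committed set. On $F$, we use the $m$ arms that earn the most under the reserve.

The first $n_0$ periods contribute at most $2vn_0$. On $F$, the remaining periods contribute at most $m\,\mathrm{Reg}_T(\pi,\nu)$ in expectation, since stopping $\pi$ early does not increase its regret. Outside $F$, they contribute nothing if the committed set is optimal, and at most $vn$ otherwise. At most $n_0$ stages begin, so the committed set is suboptimal with probability at most $n_0/T$.

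The total excess over $m\,\mathrm{Reg}_T(\pi,\nu)$ is thus at most
$$3vn_0\le12k\,\frac mK\sqrt n\le12k\min\Big\{\frac TK,\sqrt{\frac TK}\Big\}.$$
This proves part 1.

**An instance-independent bound.** The last minimum is at most $\tau_m$. So it suffices to show that $m\,\mathrm{Reg}_T(\pi^\circ,\nu)\le Ck\tau_m$.

If $\tau_m=T/K$, then every policy has $m\,\mathrm{Reg}_T\le2vn\le4k\tau_m$. Otherwise $\tau_m\ge1$ and $\tau_m^{3/2}=\sqrt H\,T/K$. By Lemma 1, halving takes at most $64K\tau_m/m$ periods, and so
$$m\,\mathrm{Reg}_T(\pi^\circ,\nu)\le2v\cdot\frac{64K\tau_m}{m}+n\,\mathrm Eh\le256k\tau_m+n\,\mathrm Eh.$$
If $m\le K/2$, then $n\,\mathrm Eh\le17T/\sqrt{\tau_m}\le17K\tau_m\le34k\tau_m$. If $m>K/2$, then $n\le2T/K$ and $n\,\mathrm Eh\le8k(T/K)\sqrt{H/\tau_m}=8k\tau_m$. This proves part 2.

**The exact asymptotic constant.** Fix $\nu$ with $\mu_m>\mu_{m+1}$. The *cost* of a period is the sum of the means of the arms in $[m]$ that are idle in it. Let $\mathcal C$ be the total cost of the periods not controlled by the reserve. Let $Y$ be the reward of the arms in $[m]$ during those periods. On $F$, let $Y'$ be the sum of the $m$ largest totals earned under the reserve.

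Since $Y\le mn_0$ on $F$, the sum of the $m$ largest final totals is at least $Y+(Y'-mn_0)\mathbf 1_F$. Taking expectations gives
$$m\,\mathrm{Reg}_T\le\mathrm E\,\mathcal C+m\,\mathrm P(F)\big(n_0+\mathrm{Reg}_T(\pi,\nu)\big).\tag{17}$$

To bound the right side, consider the sequence of stages continued without the deadline. Choose $0<d_j'<d_{\inf}(\nu_j,\mu_m)$ for each $j>m$. Let $\theta_0<\mu_m$ be the largest of the corresponding thresholds in Lemma 2(d). Fix $\eta>0$ such that $2\eta\le\mu_m-\theta_0$ and $10\eta$ is smaller than every positive difference of two means. Take $T$ large enough that $s_0^{-1/2}\le\eta$.

Call a stage *regular* if HALVE returns $[m]$ and all the averages in Step 1 of TEST are within $\eta$ of their means. In a regular stage, $\mu_w=\mu_m$ and $\theta\ge\mu_m-2\eta\ge\theta_0$. By Lemma 2(b), an arm $j>m$ then escapes rejection only if $\bar X_j>\mu_j+5\eta$.

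By Lemma 1 and Markov's inequality for fourth moments, stage $r$ is irregular or fails to commit with conditional probability $O(s_r^{-2})$. Hence each stage $r\ge1$ begins with probability $O(s_r^{-2})$. Stage $r$ lasts $O(s_r\log T)$ periods. The contributions to $\mathrm E\,\mathcal C$ are therefore as follows.

- Halving in stage 0 contributes $O(s_0)$.
- An irregular stage 0 and all later stages together contribute $\sum_{r\ge0}O(s_r^{-1}\log T)=o(\log T)$.
- A wrong commitment has probability $O(1/T)$, because the expected number of stages is bounded. It contributes $O(1)$.
- In a regular stage 0, Step 1 of TEST costs nothing and each period of Step 2 costs $\mu_m$. By Lemma 2(d), these periods contribute at most $\mu_m\sum_{j>m}\log T/d_j'+o(\log T)$.

Finally, $F$ requires that a stage with $s_r=\Omega(\sqrt T/\log T)$ begins. For large $T$ this stage has $r\ge1$, so $\mathrm P(F)=O(\log^2T/T)$. The reserve has regret $O(T^{2/3})$, so the last term of (17) tends to zero. Dividing by $m\log T$ and letting $d_j'\uparrow d_{\inf}(\nu_j,\mu_m)$ proves part 3. ∎
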